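# What Instruments Identify under Unobserved Treatment Heterogeneity: The Effects of Incentive Compatible Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recorded treatment often pools versions that individuals choose among and that the researcher never sees. I determine what continuous instruments identify in this setting when choices follow an additive random utility model and treatment effects are unrestricted. With full instrument support, the data reveal the divergence of the density-weighted vector of component effects, for each function of the outcome, and nothing more about treated outcomes. An average of component effects is then identified if and only if its weights form a gradient field. Every incentive compatible policy has such weights, so all of them can be evaluated without observing versions. The effect of a version on those who choose it cannot. Next, I give conditions that identify the number of versions and the effects of the instruments on each. Finally, I show that all component marginal treatment effects are identified in a nonparametric factor model with one general ability and version-specific skills, unless exactly two versions load on ability, and that this fails with two general abilities.

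## 1 Introduction

Data on a treatment are usually coarser than the treatment itself. A survey records that a respondent went to college, but the respondent chose a particular kind of college, knowing something about what it would do for them. Two explanations then compete for any variation in estimated returns. Students may differ, or the colleges they select may differ. The first suggests changing who enrolls, and the second suggests changing where they enroll.

Harris (2022) studies instrumental variable (IV) estimands for such a composite treatment. He gives monotonicity conditions under which they are convex averages of the effects of unobserved component treatments, and a factor model that combines several instruments and outcomes. That model requires constant effects and a known number of components, and it recovers instrument-specific mixtures of their effects. He leaves open what can be learned when effects are heterogeneous, and how the two explanations can be told apart. This paper answers both questions within his discrete choice model, given at least as many continuous instruments as components.

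My main result describes all of the information in the data. Let $f$ be the density of tastes for the $L$ components, and let $\Delta(u)$ list the mean effect of each component on individuals with tastes $u$. Instruments move the vector of component costs, $c$. I show that

$$\operatorname{div}(f\Delta)(c)=-\,\partial_1\cdots\partial_L\,(\partial_1+\dots+\partial_L)\;\mathbb E[Y\mid \text{costs}=c]. \tag{1}$$

With full support, these divergences (one for each function of the outcome) and the joint law of tastes and untreated outcomes are all that the data contain. With one component, (1) is the derivative of the local IV formula of Heckman and Vytlacil (2005), and it determines $\Delta$. With two or more, any divergence-free part of $f\Delta$ is invisible.

It follows that a weighted average of component effects is identified exactly when its weights form a gradient field. Gradients also arise in mechanism design: a planner who cannot see tastes can only implement assignment rules that are gradients of convex functions. Every policy available to such a planner therefore has an identified effect, including menus of lotteries that appear nowhere in the data. Up to linear combinations and limits, no other average is identified.

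I then show that the hidden choice model, including the number of components, can itself be recovered. I also find when component effects can be fully separated. They are identified if sorting on gains is symmetric, or if a single general ability and component-specific skills drive selection. The second result has a sharp boundary.

The closest earlier work is Lee and Salanié (2018), who identify marginal treatment responses by differentiating in several instruments. They allow choices to be seen only up to a partition, but their potential outcomes are indexed by the observed cell. My formula for untreated outcomes is a case of theirs, while the treated cell here holds $L$ different potential outcomes. Heckman, Urzua, and Vytlacil (2008) and Mountjoy (2022) observe the chosen treatment. Among studies of pooled treatments, Nibbering, Oosterveen, and Silva (2026) and Tsao et al. (2026) give conditions for interpreting the usual IV estimand. VanderWeele and Hernán (2013), Heiler and Knaus (2021), and Yoshikawa and Kawano (2026) study versions of treatment without relying on instruments. Navjeevan, Pinto, and Santos (2023) and Goff (2024) characterize identified parameters through linear spans when treatment is observed. Theorem 2 computes the corresponding span when it is hidden.

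Several ideas are borrowed. The link between incentive compatibility and gradients is due to Rochet (1987), and integrating by parts to reach a divergence is standard in multidimensional screening (Rochet and Choné, 1998). Measurements that see only the gradient part of a field are familiar in vector tomography (Braun and Hauck, 1991). The factor model follows Carneiro, Hansen, and Heckman (2003) and Cunha, Heckman, and Navarro (2005), who observe schooling choices. To my knowledge, the identification results for hidden components are new.

Section 2 characterizes the identified effects when costs are known. Section 3 identifies the costs and the number of components. Section 4 identifies the separate component effects, and Section 5 concludes.

## 2 Identified Effects under Unobserved Treatment Heterogeneity

In this section the number of components and their costs are known, as in an experiment that randomizes major-contingent scholarships. I set out the model, derive what the data reveal, and then turn to averages of effects, policies, and bounds.

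### 2.1 Potential Outcomes and Choices

There are $L\ge2$ mutually exclusive components, and $\ell=0$ denotes nontreatment. Potential outcomes $Y(0),\dots,Y(L)$ take values in $\mathbb R^J$. Component $\ell$ gives utility $U_\ell-p_\ell(Z)$, nontreatment gives zero, and the individual takes the best option, $T$. This is Harris's decision model with costs $p=-\mu$. The researcher observes $Z$, $Y=Y(T)$, and $D=I(T\neq0)$, but not $T$. Everything may be read as conditional on covariates.

**Condition 1 (Independence and Exclusion).** *$Z$ is independent of $(U,Y(0),\dots,Y(L))$.*

**Condition 2 (Continuous Tastes).** *$U$ has a positive density $f$ on $\mathbb R^L$.*

**Condition 3 (Relevance).** *$Z$ has a positive density on an open connected set $\mathcal Z\subseteq\mathbb R^K$. The map $p:\mathcal Z\to\mathbb R^L$ is twice continuously differentiable, and its Jacobian has rank $L$ everywhere.*

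I maintain these conditions throughout. They leave the dependence between outcomes and tastes unrestricted, and they allow instruments to move individuals between components. The set of observed costs, $\Omega=p(\mathcal Z)$, is open and connected. I say there is *full support* if $\Omega=\mathbb R^L$.

A model consists of $L$, $p$, and the joint law of tastes and potential outcomes. Two models are *equivalent* if they imply the same law of $(Y,D)$ given $Z$. A quantity is *identified* if it has the same value in every model under consideration that is equivalent to the true one.

Let $g$ be a function of the outcome with $\mathbb E|g(Y(\ell))|<\infty$ for all $\ell$, such as the log wage. Define

$$m_\ell(u)=\mathbb E[g(Y(\ell))\mid U=u]\,f(u),\qquad \Delta_\ell(u)=\frac{m_\ell(u)-m_0(u)}{f(u)},$$

and write $m=(m_1,\dots,m_L)$ and $\Delta=(\Delta_1,\dots,\Delta_L)$. Thus $\Delta_\ell$ is the marginal treatment effect of component $\ell$.

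Let $W(u)=\max(0,u_1,\dots,u_L)$. Apart from ties, $\nabla W(U-c)$ is the vector of component indicators at costs $c$. Hence $\mathbb E[g(Y)I(D=d)\mid Z=z]=H_d(p(z))$, where

$$H_0(c)=\int_{\{u<c\}}m_0(u)\,du,\qquad H_1(c)=\int\nabla W(u-c)\cdot m(u)\,du. \tag{2}$$

Both functions are continuous, so the data determine them at every point of $\Omega$.

### 2.2 The Information in the Data

Write $\mathcal A=\partial_1\cdots\partial_L(\partial_1+\dots+\partial_L)$. Derivatives are taken in the sense of distributions, so no smoothness of outcomes or densities is needed.

**Theorem 1.** *For every $g$,*

$$m_0=\partial_1\cdots\partial_LH_0,\qquad \operatorname{div}m=-\mathcal AH_1,\qquad \operatorname{div}(f\Delta)=-\mathcal A(H_0+H_1),$$

*so all three are identified on $\Omega$. Conversely, two models with the same $L$ and $p$ are equivalent if they have the same $m_0$ and $\operatorname{div}m$ on $\mathbb R^L$ for every bounded $g$. Under full support, this condition is necessary and sufficient for equivalence.*

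*Proof.* The first formula differentiates $H_0$ in (2) once in each coordinate.

For the second, observe that $(\partial_1+\dots+\partial_L)W=1-I(u<0)$ almost everywhere. Since $\partial_1\cdots\partial_LI(u<0)=(-1)^L\delta_0$, where $\delta_0$ is the point mass at the origin,

$$\mathcal AW=(-1)^{L+1}\delta_0 .$$

Convolving with $\phi\in C_c^\infty(\mathbb R^L)$ gives $\phi(u)=(-1)^{L+1}\int W(u-c)\,\mathcal A\phi(c)\,dc$. Take the gradient in $u$, multiply by $m(u)$, and integrate. Fubini's theorem and (2) yield

$$\int\nabla\phi\cdot m\,du=(-1)^{L+1}\int H_1(c)\,\mathcal A\phi(c)\,dc. \tag{3}$$

Every term of $\mathcal A$ has order $L+1$, so (3) says that $-\operatorname{div}m=\mathcal AH_1$. The third formula follows because $\mathcal AH_0=\operatorname{div}(m_0,\dots,m_0)$.

For the converse, let $\phi$ be any Lipschitz function. Multiply it by $\chi(u/n)$, where $\chi\in C_c^\infty$ equals one near the origin, and mollify at scale $1/n$. Because $\phi$ grows at most linearly, this produces

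$$\phi_n\in C_c^\infty\quad\text{with}\quad \sup_n\|\nabla\phi_n\|_\infty<\infty\quad\text{and}\quad\nabla\phi_n\to\nabla\phi\ \text{ a.e.} \tag{4}$$

By dominated convergence, $\operatorname{div}m$ determines $\int\nabla\phi\cdot m$ for every Lipschitz $\phi$. Choosing $\phi=W(\cdot-c)$ shows that it determines $H_1(c)$. Also $m_0$ determines $H_0$. As $g$ varies, these functions determine the law of $(Y,D)$ given $Z$. ∎

Taking $g=1$ identifies $f$ on $\Omega$. Under full support, the share of each hidden component and the flows between components are therefore identified. Only the division of treated outcomes among components remains in doubt.

### 2.3 Which Averages Are Identified

For a bounded measurable field $w:\mathbb R^L\to\mathbb R^L$, define

$$\theta(w)=\mathbb E[w(U)\cdot\Delta(U)].$$

Call $w$ a *gradient* if $w=\nabla\phi$ almost everywhere for some Lipschitz $\phi$. For smooth $w$, this means $\partial_kw_\ell=\partial_\ell w_k$ for all $k,\ell$. The negative half of the next theorem requires some randomness in outcomes given tastes.

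**Condition 4 (Overlap).** *There are probability laws $\rho,\rho'$ with $\int g\,d\rho\neq\int g\,d\rho'$ such that, for each compact $C\subset\mathbb R^L$, some $\kappa>0$ satisfies*

$$\Pr(U\in du,\,Y(\ell)\in dy)\ge\kappa\,du\,(\rho+\rho')(dy)\quad\text{on }C\times\mathbb R^J,\qquad \ell=1,\dots,L.$$

This holds if each $(U,Y(\ell))$ has a continuous positive density and $g$ is not almost everywhere constant.

**Theorem 2.** *Suppose that there is full support, or that $w$ vanishes outside a compact subset of $\Omega$. If $w$ is a gradient, then $\theta(w)$ is identified. If $w$ is not a gradient and Condition 4 holds, then $\theta(w)$ is not identified, whatever the support.*

*Proof.* Write $\theta(w)=\int w\cdot m-\int(\sum_\ell w_\ell)\,m_0$. The second integral is identified by Theorem 1. Let $w=\nabla\phi$. Under full support, the first integral is identified by (3) and (4).

Suppose instead that $w$ vanishes outside a compact subset of $\Omega$. Since $L\ge2$, $\phi$ is constant outside a large ball, and we may take that constant to be zero. Its mollifications $\phi_n$ then lie in $C_c^\infty$. For large $n$, $\nabla\phi_n$ is supported in $\Omega$, and hence so is $\mathcal A\phi_n$. Equation (3) identifies $\int\nabla\phi_n\cdot m$, which converges to $\int w\cdot m$.

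Now suppose that $w$ is not a gradient. A bounded field with a symmetric distributional Jacobian is a gradient, by the Poincaré lemma applied to its mollifications and the Arzelà–Ascoli theorem. So there are $k\neq\ell$ and $\psi\in C_c^\infty$ such that the field

$$N=(\partial_k\psi)\,e_\ell-(\partial_\ell\psi)\,e_k$$

satisfies $\int w\cdot N\neq0$. Note that $\operatorname{div}N=0$.

For each $j\ge1$, add the signed measure $\epsilon N_j(u)\,du\,(\rho-\rho')(dy)$ to the law of $(U,Y(j))$. By Condition 4 the result is a probability law for small $\epsilon$, and the law of $U$ is unchanged. Making the potential outcomes independent given $U$ completes a new model. For every function of the outcome, $m_0$ is unchanged and $m$ changes by a multiple of $N$. The new model is therefore equivalent to the old one, by Theorem 1. But $\theta(w)$ has changed by $\epsilon\int w\cdot N\int g\,d(\rho-\rho')\neq0$. ∎

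Under full support, weights of the forms $h(u_\ell)e_\ell$ and $h(u_\ell-u_k)(e_\ell-e_k)$ are gradients. For scalar outcomes, the data therefore identify

$$\mathbb E[Y(\ell)-Y(0)\mid U_\ell]\quad\text{and}\quad\mathbb E[Y(\ell)-Y(k)\mid U_\ell-U_k].$$

In contrast, a field with only one nonzero coordinate $w_\ell$ is a gradient only if $w_\ell$ depends on $u_\ell$ alone. Any group that chooses component $\ell$ at given costs excludes large values of $u_k$ for $k\ne\ell$. So, under Condition 4, the effect of a component on those who choose it is not identified. Neither is its effect on its own compliers, even though Harris's IV estimand averages such effects across components. More outcomes do not help as long as Condition 4 holds for the whole outcome vector. Appendix A gives an example.

### 2.4 Incentive Compatible Policies

An assignment rule gives an individual with tastes $u$ probability $q_\ell(u)\ge0$ of component $\ell$, with $\sum_\ell q_\ell(u)\le1$. Lotteries are drawn independently of individual characteristics, so the effect of the rule relative to treating nobody is $\theta(q)$. The rule is *incentive compatible* if there are fees $\tau(u)$ with

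$$q(u)\cdot u-\tau(u)\ \ge\ q(v)\cdot u-\tau(v)\qquad\text{for all }u,v.$$

As with the costs $p$, fees affect outcomes only through treatment. This class covers every menu of lotteries offered to expected utility maximizers, including mandates, random assignment, and admission lotteries with application fees. Such menus can achieve what no mixture of posted prices can (Thanassoulis, 2004), so their effects cannot generally be obtained by averaging the reduced form over costs.

**Theorem 3.**

*(a) Under full support, $\theta(q)$ is identified for every incentive compatible $q$. With any support, $\theta(q)-\theta(q')$ is identified if $q$ and $q'$ are incentive compatible and agree outside a compact subset of $\Omega$.*

*(b) Under full support and Condition 4, $\theta(w)$ is identified if and only if $w$ is the almost everywhere limit of a uniformly bounded sequence of fields $a_n(q_n-q_n')$, where the $a_n$ are scalars and the rules $q_n,q_n'$ are incentive compatible.*

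*Proof.* (a) Following Rochet (1987), let $\phi(u)=q(u)\cdot u-\tau(u)=\sup_v\{q(v)\cdot u-\tau(v)\}$. This function is convex and Lipschitz, with subgradient $q(u)$ at $u$. Thus $q=\nabla\phi$ almost everywhere, and Theorem 2 applies to $q$ and to $q-q'$.

(b) Sufficiency follows from (a) and dominated convergence. For necessity, Theorem 2 gives $w=\nabla\phi$. Take $\phi_n$ as in (4), and let $\phi_0(u)=\log(1+\sum_\ell e^{u_\ell})$. The Hessian of $\phi_0$ is positive definite and its gradient is interior to the simplex, both uniformly on the support of $\phi_n$. So for small $\epsilon_n>0$, the function $\phi_0+\epsilon_n\phi_n$ is convex and its gradient is an assignment rule. Any such rule $q=\nabla\varphi$ with $\varphi$ convex is incentive compatible, with fees $q(u)\cdot u-\varphi(u)$. Take $q_n=\nabla(\phi_0+\epsilon_n\phi_n)$, $q_n'=\nabla\phi_0$, and $a_n=1/\epsilon_n$. ∎

Part (a) applies to every $g$, so it identifies the whole outcome distribution under each policy. With full support, recording components would add nothing to the population ranking of implementable policies.

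The local statement in (a) also has content. Start from posted costs $c\in\Omega$, and add one lottery $q$ in the interior of the simplex at the fee $q\cdot c-\epsilon$. Its takers have tastes in a compact set that shrinks to $c$ as $\epsilon\to0$. The effect of offering it is identified from instrument variation near $c$.

### 2.5 Bounds for Other Averages

When $w$ is not a gradient, the remaining uncertainty depends on how well gradients approximate it. The argument is a dual form of the linear programming approach of Mogstad, Santos, and Torgovitsky (2018).

**Theorem 4.** *Suppose that there is full support, outcomes are binary, and $g(y)=y$. The identified set for $\theta(w)$ is $[-B(-w),B(w)]$, where*

$$B(w)=\inf_{\phi\in C_c^\infty}\Big\{\theta(\nabla\phi)+\sum_{\ell=1}^L\int\big[(w_\ell-\partial_\ell\phi)^+f-(w_\ell-\partial_\ell\phi)\,m_0\big]\,du\Big\}.$$

*Its length is at most $\inf_\phi\mathbb E\|w(U)-\nabla\phi(U)\|_1$.*

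*Proof.* By Theorem 1, the equivalent models correspond to the success probabilities $a:\mathbb R^L\to[0,1]^L$ with $\int\nabla\phi\cdot(fa-m)=0$ for all $\phi\in C_c^\infty$. This set is convex and weak-$*$ compact, so the identified set is a closed interval. Its upper endpoint is

$$\sup_{a\in[0,1]^L}\ \inf_\phi\ \Big\{\theta(\nabla\phi)+\sum_\ell\int(w_\ell-\partial_\ell\phi)(fa_\ell-m_0)\,du\Big\},$$

because the infimum equals the target for feasible $a$ and $-\infty$ otherwise. The expression is affine and continuous in each argument, using the weak-$*$ topology for $a$ and the norm $\|\nabla\phi\|_\infty$ for $\phi$. Both domains are convex and one is compact, so the supremum and infimum may be exchanged (Sion, 1958). Choosing $a_\ell=I(w_\ell>\partial_\ell\phi)$ gives $B(w)$. Apply this to $-w$ for the lower endpoint. Using $\phi$ in $B(w)$ and $-\phi$ in $B(-w)$ bounds the length. ∎

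## 3 Identification of the Hidden Choice Model

I now let $L$ and $p$ be unknown, and allow rival models to have any number of components, including one. Choices are unchanged if components are relabeled, or if $(U,p)$ is replaced by $(\kappa U+b,\kappa p+b)$ with $\kappa>0$. I give two results that identify the choice model up to this normalization. After either one, Section 2 applies as written. The first requires no well-behaved instrument. The second requires neither linearity nor large instrument support.

### 3.1 Linear Costs

The first result uses identification at infinity, as in Heckman (1990).

**Theorem 5.** *Consider models with $p(z)=\Gamma z$ and $\mathcal Z=\mathbb R^K$. If $Y(1),\dots,Y(L)$ have distinct laws in the true model, then $L$ is identified, and $\Gamma$ is identified up to the order of its rows and one positive scalar.*

*Proof.* As $t\to\infty$, $\Pr(D=0\mid Z=td)=\Pr(U<t\Gamma d)$ tends to one if $\Gamma d>0$. Otherwise it stays below $\Pr(U_\ell<0)<1$ for some $\ell$. The cone $\{d:\Gamma d>0\}$ is therefore identified. The rows of $\Gamma$ are linearly independent, so they generate the extreme rays of its dual cone. Any equivalent model thus has $L$ components and, after relabeling, $\tilde\Gamma=\operatorname{diag}(\kappa_1,\dots,\kappa_L)\Gamma$ with each $\kappa_\ell>0$.

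Fix $k\ne\ell$. For $a>0$, choose $d$ so that $\Gamma d$ has entry $-1$ in position $k$, $-a$ in position $\ell$, and $1$ elsewhere. The law of $Y$ given $Z=td$ converges to that of $Y(k)$ if $a<1$, and to that of $Y(\ell)$ if $a>1$. In the rival model, the limit is constant in $a$ on each side of $\kappa_k/\kappa_\ell$. The two laws differ, so $\kappa_k=\kappa_\ell$. ∎

Large support can be traded for smoothness. Suppose that in every model considered, $U$ includes an additive nondegenerate normal vector that is independent of all other unobservables. Then $H_0$ and $H_1$ are real analytic for bounded $g$. With linear costs, the data on any open $\mathcal Z$ determine those on $\mathbb R^K$, and every full-support result applies.

### 3.2 Nonlinear Costs and Multiple Outcomes

Harris argues that local wages change only the value of not enrolling. The next condition formalizes this for one instrument, and leaves the others free to move individuals between components.

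**Condition 5 (One Well-Behaved Instrument).** *At each $z$, $\partial p_\ell/\partial z_1$ is nonzero and does not depend on $\ell$.*

Multiple outcomes then reveal the remaining structure.

**Condition 6 (Informative Untreated Outcomes).** *$U=\beta(Y(0))+\nu$, where $\nu$ is independent of $Y(0)$ and $\beta(Y(0))$ has support $\mathbb R^L$. Each $\nu_\ell$ has a positive, continuously differentiable density $h_\ell$ with $\inf h_\ell'/h_\ell=-\infty$.*

Neither $\beta$ nor the law of $\nu$ is known, and treated outcomes are unrestricted. The condition holds if $(U,Y(0))$ is nondegenerate normal and $\operatorname{Cov}(U,Y(0))$ has rank $L$, which takes $J\ge L$ outcomes. Using extreme outcomes to isolate one latent source is familiar from mixture models (Jochmans, Henry, and Salanié, 2017). Here the rival model need not satisfy any tail restriction.

**Theorem 6.** *Suppose that the true model satisfies Conditions 5 and 6. Every equivalent model that satisfies Condition 5 has $L$ components and, after relabeling, $p=\kappa\tilde p+b$ on $\mathcal Z$ for some $\kappa>0$ and $b\in\mathbb R^L$.*

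*Proof.* Let the rival have $\tilde L$ components and set $\tilde\Omega=\tilde p(\mathcal Z)$. Fix $\ell$ and $x\in\mathbb R$. Let $B_n$ be the set of outcomes $y$ for which $\beta(y)$ is within $1/n$ of the point with $\ell$th coordinate $x$ and all other coordinates $-n$. Writing $F_\ell$ for the distribution function of $\nu_\ell$,

$$\frac{\Pr(Y\in B_n,\,D=0\mid Z=z)}{\Pr(Y(0)\in B_n)}\ \longrightarrow\ F_\ell(p_\ell(z)-x).$$

The denominator is a positive constant, computed in the true model. In the rival model, the numerator is the distribution function of a finite measure evaluated at $\tilde p(z)$. The limit is therefore a function of $\tilde p(z)$ that is nondecreasing and supermodular on every box in $\tilde\Omega$.

Since $F_\ell$ is strictly increasing, $p_\ell=\Phi_\ell\circ\tilde p$ for some function $\Phi_\ell$. By Condition 3, $\tilde p$ has twice continuously differentiable local right inverses, so $\Phi_\ell$ is twice continuously differentiable. The Jacobian of $\Phi$ has rank $L$. Monotonicity gives $\partial_j\Phi_\ell\ge0$. Supermodularity gives, for $j\neq k$ and all $x$,

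$$h_\ell'(\Phi_\ell-x)\,\partial_j\Phi_\ell\,\partial_k\Phi_\ell+h_\ell(\Phi_\ell-x)\,\partial_j\partial_k\Phi_\ell\ \ge\ 0.$$

Divide by $h_\ell$ and choose $x$ to send $h_\ell'/h_\ell$ to $-\infty$. This forces $\partial_j\Phi_\ell\,\partial_k\Phi_\ell=0$. So exactly one partial derivative of $\Phi_\ell$ is nonzero at each point. By continuity and connectedness, its index $j(\ell)$ is the same throughout $\tilde\Omega$. The rank condition makes $\ell\mapsto j(\ell)$ injective.

If some index $j$ were missed, $\Pr(D=0\mid Z=z)$ would be locally constant in $\tilde p_j$, contradicting Condition 2 for the rival. Hence $\tilde L=L$, and we may relabel so that $j(\ell)=\ell$.

Finally, $\partial p_\ell/\partial z_1=(\partial_\ell\Phi_\ell)\,\partial\tilde p_\ell/\partial z_1$. Condition 5 in both models implies that $\kappa=\partial_\ell\Phi_\ell>0$ does not depend on $\ell$. For any $k$, choose $\ell\neq k$. Then $\partial_k\kappa=\partial_\ell\partial_k\Phi_\ell=0$. So $\kappa$ is constant, and $\Phi$ has Jacobian $\kappa I_L$. ∎

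## 4 Identification of Component Effects

To learn who benefits from which component, the researcher needs a restriction that rules out divergence-free changes in $f\Delta$. I give two, both of which allow selection on gains. Throughout this section there is full support, and the choice model is known or has been identified as in Section 3.

### 4.1 Symmetric Sorting

Say that sorting is *symmetric* if $\Delta=\nabla\Psi$ for a locally Lipschitz $\Psi$ and $\mathbb E\|\Delta(U)\|^2<\infty$. In the smooth case, a stronger taste for $k$ predicts the return to $\ell$ as much as a stronger taste for $\ell$ predicts the return to $k$. This covers constant effects. It also covers models in which each $\Delta_\ell$ is a continuous, square-integrable function of $u_\ell$ alone.

**Theorem 7.** *Among models with symmetric sorting, $\Delta$ is identified.*

*Proof.* Take two equivalent models and let $\psi=\Psi-\tilde\Psi$. They share $f$, and by Theorem 2, $\mathbb E[\nabla\phi(U)\cdot\nabla\psi(U)]=0$ for every Lipschitz $\phi$. Take $\phi(u)=\chi(u/R)\max(-n,\min(n,\psi(u)))$, with $\chi$ as in (4). Letting $R\to\infty$ gives $\mathbb E[I(|\psi(U)|<n)\|\nabla\psi(U)\|^2]=0$. Letting $n\to\infty$ gives $\nabla\psi=0$ almost everywhere. ∎

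### 4.2 General Ability and Specific Skills

Research on returns to schooling more often attributes selection to latent abilities. The following model has general abilities $\xi$ and a skill $\zeta_\ell$ specific to each component.

**Condition 7 (Skill Factors).** *For $\ell=1,\dots,L$,*

$$U_\ell=\alpha_\ell\cdot\xi+\zeta_\ell+\varepsilon_\ell,\qquad Y(\ell)=y_\ell(\xi,\zeta_\ell,\eta),\qquad Y(0)=y_0(\xi,\eta).$$

*Here $\xi\in\mathbb R^r$, the $L\times r$ loading matrix $\alpha$ has rank $r$, and $\xi,\zeta_1,\dots,\zeta_L,\varepsilon,\eta$ are mutually independent. The characteristic function $\hat f$ of $U$ has no zeros.*

The loadings, the functions $y_\ell$, and all distributions are unknown. The taste shocks $\varepsilon_\ell$ may be correlated with each other, and $\eta$ may have any dimension. One outcome suffices, and no test scores are needed. The proof uses ratios of characteristic functions, in the tradition of Kotlarski (1967).

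**Theorem 8.** *Consider models satisfying Condition 7 with $r=1$, and suppose that $Y(0)$ is not independent of $\xi$ in the true model. If the number of nonzero loadings is not two, then the joint law of $(U,Y(\ell))$ is identified for every $\ell$. Among models without specific skills, the same holds for any loadings.*

*Proof.* Fix a bounded $g$ and write $\hat m_\ell(t)=\mathbb E[g(Y(\ell))e^{it\cdot U}]$. By Theorem 1, the data determine $\hat f$, $\hat m_0$, and $\sum_{\ell\ge1}t_\ell\hat m_\ell(t)$. The last of these uses the Lipschitz function $\phi(u)=e^{it\cdot u}$. Independence of the factors gives

$$\frac{\hat m_\ell(t)}{\hat f(t)}=R_\ell(\alpha\cdot t,\,t_\ell),\qquad R_\ell(s,x)=\frac{\mathbb E[g(Y(\ell))e^{is\xi+ix\zeta_\ell}]}{\mathbb E[e^{is\xi}]\,\mathbb E[e^{ix\zeta_\ell}]},$$

and likewise $\hat m_0(t)/\hat f(t)=R_0(\alpha\cdot t)$. The denominators are factors of $\hat f$, so they do not vanish and each $R_\ell$ is continuous.

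Take an equivalent model. For some $g$ the function $R_0$ is not constant, since otherwise $Y(0)$ would be independent of $\xi$. The identity $R_0(\alpha\cdot t)=\tilde R_0(\tilde\alpha\cdot t)$ then forces $\tilde\alpha$ to be proportional to $\alpha$. Rescale $\tilde\xi$ so that $\tilde\alpha=\alpha$. For any bounded $g$, the differences $d_\ell=R_\ell-\tilde R_\ell$ satisfy

$$\sum_{\ell=1}^Lt_\ell\,d_\ell(s,t_\ell)=0\qquad\text{whenever }\alpha\cdot t=s. \tag{5}$$

Without specific skills, $d_\ell$ depends only on $s$. For $s\neq0$, the hyperplane $\alpha\cdot t=s$ spans $\mathbb R^L$, so (5) gives $d_\ell(s)=0$. Continuity covers $s=0$.

With specific skills, first suppose that $\alpha_\ell=0$. Then $t_\ell$ can be varied alone in (5), so $t_\ell d_\ell(s,t_\ell)$ equals its value at $t_\ell=0$, which is zero. Hence $d_\ell=0$ by continuity. If only one loading $\alpha_k$ is nonzero, (5) now reads $t_k\,d_k(\alpha\cdot t,t_k)=0$, so the two models have the same $\hat m_k$.

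Suppose that at least three loadings are nonzero. Fix $s\neq0$. For each loaded component define $G_\ell(x)=(x/\alpha_\ell)\,d_\ell(s,x/\alpha_\ell)$, so that $G_\ell(0)=0$. For distinct loaded components $j,k,\ell$, setting the other coordinates of $t$ to zero in (5) gives

$$G_j(x)+G_k(y)+G_\ell(s-x-y)=0\qquad\text{for all }x,y.$$

Taking $y=0$ and then $x=0$ shows that $G_j(x)=G_k(x)=-G_\ell(s-x)$. All the $G_\ell$ therefore equal a single function $G$, and $G(x)+G(y)=G(x+y)$. By continuity $G(x)=ax$, and the display becomes $as=0$. Thus $d_\ell(s,x)=0$ whenever $s\ne0$ and $x\ne0$, and by continuity everywhere.

In every case the two models have the same $\hat m_\ell$ for all bounded $g$, and hence the same law of $(U,Y(\ell))$. ∎

Under the hypotheses of Theorems 5 and 8, the distribution of $(Y,D,Z)$ alone reveals how many versions exist, who takes each one, and how the return to each varies with tastes. The next theorem shows that neither restriction on the factor structure can be dropped.

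**Theorem 9.** *Let Condition 7 hold. Suppose that for each $j\ge1$, the law of $Y(j)$ given $(\xi,\zeta_j)$ is at least $\kappa(\rho+\rho')$ for a fixed $\kappa>0$, where $\int g\,d\rho\ne\int g\,d\rho'$. In each of the following cases, $\Delta$ is not identified, even if the loadings and the laws of all factors are known:*

*(a) $r\ge2$, and $\xi$ has a continuous positive density $f_\xi$.*

*(b) $r=1$, exactly two loadings $\alpha_k,\alpha_\ell$ are nonzero, and $\xi,\zeta_k,\zeta_\ell$ have positive, continuously differentiable densities with bounded log derivatives $\sigma,\sigma_k,\sigma_\ell$.*

*Proof.* Add $\epsilon\,n_j(\xi,\zeta_j)(\rho-\rho')$ to the conditional law of $Y(j)$, where each $n_j$ is bounded. For small $\epsilon$ this is a probability law, and it can be generated from a uniform $\eta$, so Condition 7 still holds. Let $\hat N_j(t)=\mathbb E[n_je^{it\cdot U}]$. By Theorem 1, the new model is equivalent to the old one if $\sum_jt_j\hat N_j(t)=0$ for all $t$. It has a different $\Delta$ if $\hat N$ is not identically zero.

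(a) Take a nonzero $\psi\in C_c^\infty(\mathbb R^r)$ and set $n_j=(\alpha_{j1}\partial_2\psi-\alpha_{j2}\partial_1\psi)(\xi)/f_\xi(\xi)$. With $s=\alpha't$, integration by parts gives

$$\hat N_j(t)=-i\,(\alpha_{j1}s_2-\alpha_{j2}s_1)\,\hat\psi(s)\,\mathbb E[e^{it\cdot(\zeta+\varepsilon)}].$$

So $\sum_jt_j\hat N_j$ is a multiple of $s_1s_2-s_2s_1=0$. Since $\alpha$ has rank $r$ and the last factor never vanishes, $\hat N$ is not identically zero.

(b) Set

$$n_k=\frac{\sigma(\xi)-\alpha_k\sigma_k(\zeta_k)}{\alpha_\ell},\qquad n_\ell=-\frac{\sigma(\xi)-\alpha_\ell\sigma_\ell(\zeta_\ell)}{\alpha_k},$$

and $n_j=0$ otherwise. Integration by parts gives $\mathbb E[\sigma(\xi)e^{is\xi}]=-is\,\mathbb E[e^{is\xi}]$, and similarly for the skills. With $s=\alpha_kt_k+\alpha_\ell t_\ell$, we obtain $\hat N_k=-it_\ell\hat f$ and $\hat N_\ell=it_k\hat f$. Hence $t_k\hat N_k+t_\ell\hat N_\ell=0$. ∎

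The overlap hypothesis holds for binary outcomes with success probabilities bounded away from zero and one. Logistic factors satisfy the density requirements in both cases.

## 5 Conclusion

When individuals choose among unobserved versions of a treatment, instruments identify the divergence of the density-weighted component effects. With full support, this is enough to evaluate every incentive compatible policy. It is not enough to learn the effect of a version on those who choose it, or to match students to versions using tastes that they would not reveal. Answering those questions requires a further restriction, such as symmetric sorting or a single general ability.

The results rely on additive utility and on at least as many continuous instruments as components. Theorem 6 and the local parts of Theorems 1–3 allow bounded instruments. The other positive results need full support, or the analytic substitute in Section 3.1. I have not addressed the case of more components than instruments, which Harris also raises.

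I have also left estimation aside, although Theorem 1 suggests a starting point. If costs $C=p(Z)$ have density $f_C$ and $\phi\in C_c^\infty(\Omega)$, then

$$\theta(\nabla\phi)=(-1)^{L+1}\,\mathbb E\big[g(Y)\,\mathcal A\phi(C)/f_C(C)\big].$$

In a randomized design this is a simple weighted mean of outcomes. Less smooth policies involve high-order derivatives of the reduced form and will demand much more of the data.

## Appendix A: An Example of Invisible Component Effects

Let $L=2$, $U\sim N(0,I_2)$, and $p(z)=z$ on $\mathbb R^2$. Outcomes are binary, and $Y(0)$ is a fair coin independent of $U$. For $|a|\le1/2$, set

$$\Pr(Y(1)=1\mid U=u)=\tfrac12-a\,u_2e^{-\|u\|^2/2},\qquad \Pr(Y(2)=1\mid U=u)=\tfrac12+a\,u_1e^{-\|u\|^2/2}.$$

Then

$$f(u)\Delta(u)=\frac{a}{2\pi}\,e^{-\|u\|^2}(-u_2,\,u_1),$$

which has zero divergence. By Theorem 1, every value of $a$ produces the same data as $a=0$, where neither version has any average effect at any level of tastes.

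At zero costs, version 1 is chosen in the sector of angles $(-\pi/2,\pi/4)$ and version 2 in the sector $(\pi/4,\pi)$. Each has probability $3/8$. Integrating in polar coordinates gives

$$\mathbb E[Y(1)-Y(0)\mid T=1]=\frac{a}{3\sqrt{2\pi}}=-\,\mathbb E[Y(2)-Y(0)\mid T=2].$$

For $a>0$, version 1 helps its students and version 2 harms its students. For $a<0$ the reverse holds, and no variation in costs distinguishes the two cases. If $a\neq0$, a planner who saw $U$ could raise mean outcomes by matching students to versions. A planner who does not see $U$ cannot, because every incentive compatible policy has an effect of exactly zero.
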